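\documentclass[10pt, conference]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}

\begin{document}

\title{Descending the Lorenz Order with a Fair Coin}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A gambler holds a random amount of money and would like to hold a different one. Both amounts are non-negative with mean one. It is known that fair gambles can make the exchange exactly when the Lorenz curve of the target lies nowhere above that of the starting wealth. We give a short proof of this theorem for arbitrary such distributions by telling the gambler how much to bet on a fair coin.

The stake is given by one formula. It is the gap between the expected present wealth and the expected target wealth, when both are capped at the amount now in the gambler's hand. Such a bet never overshoots the target, and the stakes can die out only at the target. The wealth therefore converges almost surely to a random variable with the desired distribution.
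\end{abstract}

\section{Introduction}
How much should one bet in order to end up with a prescribed distribution of wealth? Cuff, Cover, Kumar, and Zhao \cite{cuff} base their lattice of gambles on a criterion for when this can be done at all. For non-negative, mean-one $X$ and $Y$, their main theorem (Theorem III.1) says that a fair gamble leads from the distribution of $X$ to that of $Y$ if and only if the Lorenz curves satisfy $L_X \geq L_Y$. They construct the gamble for finite alphabets, using two inductions, and defer the general case. The theorem is a form of the one-dimensional case of Strassen's theorem \cite{strassen}. It goes back to the theory of majorization \cite{hlp}, and several general constructions are known \cite{chacon-walsh}--\cite{jourdain}.

In this paper we prove the theorem, for all non-negative mean-one distributions, from a single betting rule. Start with $X_0 = X$, let $\varepsilon_1, \varepsilon_2, \dots$ be fair $\pm 1$ coin tosses, independent of each other and of $X_0$, and put
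\begin{equation}
\label{equation rule}
\begin{aligned}
g_n(t) &= \E \min(X_n,t) - \E \min(Y,t), \\
X_{n+1} &= X_n + \varepsilon_{n+1} \, g_n(X_n).
\end{aligned}
\end{equation}
The function $g_n$ is not random. It measures the gap that remains between the two distributions, and a gambler holding $x$ dollars at time $n$ bets $g_n(x)$. We show that if $L_X \geq L_Y$, then $X_n$ converges almost surely to a limit $X_\infty$ that is distributed as $Y$ and satisfies $\E(X_\infty | X_0) = X_0$.

\begin{example}
\label{example bets}
We borrow two distributions from \cite{cuff}. Let $X$ equal $0$ with probability $1/3$ and $3/2$ with probability $2/3$, and let $Y$ be uniform on $\{0,1,2\}$. A gambler with nothing bets nothing. A gambler with $3/2$ bets
\begin{equation*}
g_0(3/2) = 1 - 5/6 = 1/6
\end{equation*}
and moves to $4/3$ or $5/3$. In either case the next stake is $1/9$. The first three gaps are drawn in Fig.~\ref{figure gaps}. In the limit this gambler holds $1$ or $2$, with equal probability.
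\end{example}

\begin{figure}[h]
\centering
\begin{tikzpicture}[x=5.5cm,y=15cm,
 dot/.style={fill,circle,minimum size=1.3mm,inner sep=0pt}]
 \draw[->] (0.9,0) -- (2.12,0) node[right] {$t$};
 \draw[dotted,thick] (1,0) -- (3/2,1/6) node[dot] {} node[above] {$g_0$} -- (2,0);
 \draw[dashed,thick] (1,0) -- (4/3,1/9) node[dot] {} node[above left] {$g_1$}
   -- (5/3,1/9) node[dot] {} -- (2,0);
 \draw[thick] (1,0) node[below] {$1$} -- (11/9,2/27) node[dot] {}
   -- (13/9,1/9) node[dot] {} -- (14/9,1/9) node[dot] {}
   -- (16/9,2/27) node[dot] {} -- (2,0) node[below] {$2$};
 \node at (1.5,0.09) {$g_2$};
\end{tikzpicture}
\caption{The gaps in Example \ref{example bets}. The dots on $g_n$ lie above the positive values of $X_n$, and their heights are the stakes.}
\label{figure gaps}
\end{figure}

The proof rests on two observations. The gap has slope at most one, so a toss uses up at most half of it at any point. And the expected stake bounds the squared $L^2$ distance between the present and target distribution functions, so the stakes vanish only at the target. Beyond the basic rules of expectation, the proof quotes only the convergence of non-negative martingales.

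Section \ref{section lorenz} restates the Lorenz condition as $g_0 \geq 0$, and Section \ref{section feasibility} contains the proof. The rest of the paper is not needed for it. There we remove the one quoted theorem, allow negative wealth, and compare the argument with earlier ones. The closest of these is due to Chacon and Walsh \cite{chacon-walsh}.

\section{Lorenz Curve and Capped Mean}
\label{section lorenz}

\subsection{Definitions}

Let $X \geq 0$ have finite mean and distribution function $F$, and let $F^{-1}(v) = \inf\{x : F(x) \geq v\}$ for $0<v<1$. For $u \in [0,1]$ and $t \geq 0$, define
\begin{align*}
L_X(u) &\triangleq \int_0^u F^{-1}(v) \, dv, \\
M_X(t) &\triangleq \E \min(X,t) = \int_0^t \Prob(X > s) \, ds.
\end{align*}
When $X$ has mean one, $L_X$ is its Lorenz curve. We call $M_X$ the capped mean.

\subsection{Properties}

The two curves order distributions in the same way. This duality is standard \cite{ogryczak}, and we include the proof.

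\begin{lemma}
\label{lemma duality}
For non-negative, mean-one $X$ and $Y$, we have $L_X \geq L_Y$ on $[0,1]$ if and only if $M_X \geq M_Y$ on $[0,\infty)$.
\end{lemma}

\begin{IEEEproof}
Write $X = F^{-1}(U)$ with $U$ uniform on $(0,1)$, and let $A = \{U \leq u\}$. Taking expectations in
\begin{equation}
\label{equation cap}
\min(X,t) \leq X \mathbf{1}_{A} + t \, \mathbf{1}_{A^c}
\end{equation}
gives $M_X(t) \leq L_X(u) + (1-u)t$. Equality holds if $u = F(t)$ or $t = F^{-1}(u)$, since then $X \leq t$ on $A$ and $X \geq t$ off $A$. Hence, for $t \geq 0$ and for $0<u<1$ respectively,
\begin{align*}
M_X(t) &= \min_{0 \leq u \leq 1} \, [L_X(u) + (1-u)t], \\
L_X(u) &= \max_{t \geq 0} \, [M_X(t) - (1-u)t].
\end{align*}
The same formulas hold for $Y$, and both preserve order. At $u=0$ and $u=1$ the Lorenz curves agree.
\end{IEEEproof}

In \cite{cuff}, $L_X(u)$ is introduced as the least value of $\E X \mathbf{1}_A$ over events $A$ of probability $u$, with auxiliary randomness allowed. This is the same curve. For $0<u<1$, \eqref{equation cap} with $t = F^{-1}(u)$ gives $\E X \mathbf{1}_A \geq L_X(u)$ for any such event, and $\{U \leq u\}$ attains the bound.

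\section{A Coin-Tossing Martingale}

\subsection{Feasibility}
\label{section feasibility}

We will use Doob's theorem that a non-negative martingale converges almost surely to a finite limit \cite[Ch.~11]{williams}.

\begin{theorem}
\label{theorem main}
Let $p_X$ and $p_Y$ be any mean-one distributions on $[0,\infty)$. They are the marginals of a pair $(X,Y)$ with $\E(Y|X) = X$ if and only if $L_X(u) \geq L_Y(u)$ for all $u \in [0,1]$. In that case the sequence \eqref{equation rule} converges almost surely, and $(X_0, \lim X_n)$ is such a pair.
\end{theorem}

\begin{IEEEproof}
We begin with the converse part. If $\E(Y|X) = X$, then $\E(\min(Y,t)|X)$ is at most $X$ and at most $t$. So $M_Y \leq M_X$, and Lemma \ref{lemma duality} gives $L_Y \leq L_X$.

For the direct part, define the \emph{gap} of an integrable random variable $Z \geq 0$ to be
\begin{equation*}
g(t) \triangleq M_Z(t) - M_Y(t) = \int_0^t h(s) \, ds,
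\end{equation*}
where $h(s) = \Prob(Z>s) - \Prob(Y>s)$. Since $|h| \leq 1$,
\begin{equation}
\label{equation slope}
g(x) \leq g(t) + |x-t| \quad \text{for all } x,t \geq 0.
\end{equation}

\begin{lemma}
\label{lemma toss}
Let $Z \geq 0$ be integrable with gap $g \geq 0$, and let $\varepsilon$ be a fair $\pm 1$ toss independent of $Z$.
\begin{itemize}
\item[(a)] $Z' = Z + \varepsilon g(Z)$ is non-negative and integrable, and its gap lies between $g/2$ and $g$.
\item[(b)] If $g(Z) = 0$ almost surely, then $Z \sim p_Y$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
(a) Setting $t=0$ in \eqref{equation slope} gives $g(Z) \leq Z$, so $0 \leq Z' \leq 2Z$. A bet of $b \geq 0$ from a fixed wealth $x$ lowers the capped mean by
\begin{equation}
\label{equation tent}
\min(x,t) - \E \min(x + \varepsilon b, t) = \tfrac12 (b - |x-t|)^+ .
\end{equation}
Indeed, both sides are zero if $|x-t| \geq b$, and otherwise the left side is $\min(x,t) - \frac12(t + x - b)$. For $b = g(x)$, \eqref{equation slope} puts the right side between $0$ and $g(t)/2$. Averaging over the value $x$ of $Z$ gives $0 \leq M_Z(t) - M_{Z'}(t) \leq g(t)/2$.

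(b) The function $h$ is integrable because $Z$ and $Y$ are. By Fubini's theorem, $\E \, g(V) = \int_0^\infty h(s) \Prob(V>s) \, ds$ for every $V \geq 0$. Subtracting the case $V=Y$ from the case $V=Z$,
\begin{equation}
\label{equation square}
\int_0^\infty h(s)^2 \, ds = \E \, g(Z) - \E \, g(Y) \leq \E \, g(Z) = 0.
\end{equation}
As $h$ is right-continuous, it is zero everywhere.
\end{IEEEproof}

Now suppose $L_X \geq L_Y$, so that $g_0 \geq 0$ by Lemma \ref{lemma duality}. By part (a), the rule \eqref{equation rule} defines a non-negative martingale with gaps $g_0 \geq g_1 \geq \dots \geq 0$. Let $X_\infty$ be its almost sure limit. Fatou's lemma gives
\begin{equation}
\label{equation fatou}
\E(X_\infty | X_0) \leq X_0,
\end{equation}
so $X_\infty$ is integrable. By bounded convergence, $g_n$ decreases pointwise to the gap $g_\infty$ of $X_\infty$. Therefore, almost surely,
\begin{equation*}
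0 \leq g_\infty(X_n) \leq g_n(X_n) = |X_{n+1} - X_n| \rightarrow 0.
\end{equation*}
Since $g_\infty$ is continuous, $g_\infty(X_\infty) = 0$, and part (b) gives $X_\infty \sim p_Y$. Both sides of \eqref{equation fatou} then have mean one, so they are equal almost surely.
\end{IEEEproof}

The statement in \cite{cuff} about sequences follows at once. Given a non-increasing sequence of Lorenz curves, pass from each distribution to the next by the rule \eqref{equation rule}, with a fresh sequence of tosses each time. Each new wealth is a function of the previous wealth and of tosses independent of the past. The successive wealths thus form a martingale with the given Lorenz curves.

\subsection{Martingale Convergence}

Doob's theorem is only a convenience here, and a standard estimate can take its place. For $x,y \geq 0$,
\begin{equation*}
\tfrac12 (e^{-y} - e^{-x})^2 \leq e^{-y} - e^{-x} + e^{-x}(y-x),
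\end{equation*}
because the right side is $\int_x^y (e^{-x} - e^{-s}) \, ds$ and the left side is the same integral with an extra factor $e^{-s} \leq 1$. Put $x = X_n$ and $y = X_m$ with $m>n$. The last term has mean zero, so
\begin{equation*}
\tfrac12 \E (e^{-X_m} - e^{-X_n})^2 \leq \E \, e^{-X_m} - \E \, e^{-X_n}.
\end{equation*}
The numbers $\E \, e^{-X_n}$ are thus non-decreasing and at most one, and $e^{-X_n}$ is Cauchy in $L^2$. Along a subsequence of indices $n$, both $X_n$ and $X_{n+1}$ then converge almost surely to a common limit, which is finite by Fatou's lemma. The last paragraph of the proof of Theorem \ref{theorem main}, read along this subsequence, produces the pair $(X_0,X_\infty)$.

\subsection{Negative Wealth}

Only non-negative wealth is considered in \cite{cuff}. The same rule also gives the whole one-dimensional case of Strassen's theorem. For a real random variable with finite mean, keep the formulas $L_X(u) = \int_0^u F^{-1}$ and $M_X(t) = \E\min(X,t)$, now for all real $t$.

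\begin{theorem}
\label{theorem signed}
Theorem \ref{theorem main} holds for any two distributions on the real line with the same finite mean.
\end{theorem}

\begin{IEEEproof}
Let $x$ and $t$ range over the line. Lemma \ref{lemma duality} and the converse part are unchanged. Since $M_Z(t) = t - \int_{-\infty}^t \Prob(Z \leq s) \, ds$, the gap is $\int_{-\infty}^t h$. Here $h$ is integrable, so the gap is bounded and $Z'$ is integrable. Lemma \ref{lemma toss} then holds with the same proof, omitting the non-negativity of $Z$, $Z'$ and $V$ and integrating over the line.

So $X_n$ is again a martingale with $g_0 \geq g_1 \geq \dots \geq 0$. Because $\E X_n = \E Y$, for every $K \geq 0$ we have
\begin{multline*}
\E(|Y| - K)^+ - \E(|X_n| - K)^+ \\
= g_n(K) + g_n(-K) \geq 0.
\end{multline*}
The martingale is therefore uniformly integrable, and such a martingale converges almost surely and in $L^1$ \cite[Ch.~14]{williams}. Convergence in $L^1$ gives both $\E(X_\infty|X_0) = X_0$ and $g_n \downarrow g_\infty$. As before, $g_\infty(X_\infty) = 0$, and so $X_\infty \sim p_Y$.
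\end{IEEEproof}

\section{Other routes to the target}

\subsection{Earlier methods}

We compare the proof with three established ways of treating general distributions.

\noindent{\bf Method 1: Separation or approximation.}
Strassen \cite{strassen} obtains the joint distribution from the Hahn--Banach theorem. Alternatively, one can prove the finite case as in \cite{cuff} or \cite{hlp}, discretize both marginals while keeping their order, extract a weak limit of the joint distributions, and check that fairness survives. The rule \eqref{equation rule} needs no separation theorem, finite case, or compactness of a set of measures.

\noindent{\bf Method 2: Supporting lines.}
Chacon and Walsh \cite{chacon-walsh} work with the potential $-\E|X-t| = 2M_X(t) - t - \E X$; see \cite{cox} for a detailed account. They write the concave target potential as the infimum of a sequence of lines. Each line in turn cuts a bounded interval from the current potential, and the mass in that interval is swept to its endpoints at the appropriate odds. A further lemma shows that sweeping replaces the potential by its chord. Machina and Pratt \cite{machina-pratt} also build sequences of mean-preserving spreads.

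The plan of lowering a potential by fair bets and passing to the limit is taken from this work. What we remove is the geometry. No lines are chosen, no intersections are located, and the concavity of the curves is not used. Lemma \ref{lemma toss}(a) replaces these steps, at the cost of the one line \eqref{equation square} to recognize the limit.

\noindent{\bf Method 3: Matching quantiles.}
Beiglb\"ock and Juillet \cite{beiglboeck-juillet} assign pieces of the target to pieces of the source and show that the remainders stay ordered. Jourdain and Margheriti \cite{jourdain} give a more explicit construction. They split the difference of the two quantile functions into positive and negative parts, and match the parts through generalized inverses of their integrals. They then check that the resulting odds are probabilities and verify the second marginal by a change of variables. Our rule matches nothing, and it does not distinguish cases according to where the distribution functions cross.

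Two more ingredients have precedents. The equality in \eqref{equation square} is the classical identity between Cram\'er's distance and the energy distance \cite{szekely-rizzo}. The inference that a convergent walk must end where its step size vanishes is familiar from Muller's walk on spheres \cite{muller}. Our contribution is to use the gap itself as the stake, which we have not seen elsewhere.

\subsection{Bets and efficiency}

The proof gives more than a joint distribution. In the setting of Theorem \ref{theorem main}, every feasible target is reached in the limit in a casino that offers only double-or-nothing on a fair coin. The gambler never borrows, and the stake depends only on the time and the current wealth. In particular, the private randomness called ``air gambles'' in \cite{cuff} is not needed.

The rule is not designed for speed. Lemma \ref{lemma toss}(a) gives $g_n \geq 2^{-n} g_0$, so no $X_n$ has exactly the target distribution unless $X_0$ does. By contrast, the construction of \cite{jourdain} needs one binary gamble, given private randomness and arbitrary odds. We make no claim about minimizing the volume of bets, which is a separate question studied in \cite{cuff}.

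\begin{thebibliography}{12}
\bibitem{cuff}
Cuff, Cover, Kumar, and Zhao. ``A Lattice of Gambles.'' arXiv:1208.4414, 2012.

\bibitem{strassen}
Strassen. ``The Existence of Probability Measures with Given Marginals.'' {\em The Annals of Mathematical Statistics}, Vol. 36, No. 2, 1965.

\bibitem{hlp}
Hardy, Littlewood, and P\'olya. ``Some Simple Inequalities Satisfied by Convex Functions.'' {\em Messenger of Mathematics}, Vol. 58, 1929.

\bibitem{chacon-walsh}
Chacon and Walsh. ``One-Dimensional Potential Embedding.'' {\em S\'eminaire de Probabilit\'es X}, Lecture Notes in Mathematics, Vol. 511, 1976.

\bibitem{cox}
Cox. ``Extending Chacon-Walsh: Minimality and Generalised Starting Distributions.'' arXiv:math/0503535, 2005.

\bibitem{machina-pratt}
Machina and Pratt. ``Increasing Risk: Some Direct Constructions.'' {\em Journal of Risk and Uncertainty}, Vol. 14, 1997.

\bibitem{beiglboeck-juillet}
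Beiglb\"ock and Juillet. ``On a Problem of Optimal Transport under Marginal Martingale Constraints.'' {\em The Annals of Probability}, Vol. 44, No. 1, 2016.

\bibitem{jourdain}
Jourdain and Margheriti. ``A New Family of One Dimensional Martingale Couplings.'' {\em Electronic Journal of Probability}, Vol. 25, No. 136, 2020.

\bibitem{ogryczak}
Ogryczak and Ruszczy\'nski. ``Dual Stochastic Dominance and Related Mean-Risk Models.'' {\em SIAM Journal on Optimization}, Vol. 13, No. 1, 2002.

\bibitem{williams}
Williams. ``Probability with Martingales.'' {\em Cambridge University Press}, 1991.

\bibitem{szekely-rizzo}
Sz\'ekely and Rizzo. ``Energy Statistics: A Class of Statistics Based on Distances.'' {\em Journal of Statistical Planning and Inference}, Vol. 143, No. 8, 2013.

\bibitem{muller}
Muller. ``Some Continuous Monte Carlo Methods for the Dirichlet Problem.'' {\em The Annals of Mathematical Statistics}, Vol. 27, No. 3, 1956.
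\end{thebibliography}
\end{document}
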